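# A Sensing Limit for Integrated Optimization and Physical Dynamics in Buildings with Unknown Thermal Mass: An Inertia Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many wall measurements are needed to hold a building at its optimal steady state when the heat gains and the wall capacitances are unknown. The model is linear, with $n_1$ measured rooms and known conductances. Any linear combination of wall temperatures counts as one sensor. We first show that $n_1-1$ sensors and one added term make the passivity-based controller of Hatanaka et al. converge for all capacitances and all smooth, strictly feasible convex problems. We then prove lower bounds for every finite-dimensional, time-invariant, smooth controller with a nondegenerate optimal equilibrium. For a quadratic cost, the worst-case number of sensors over symmetric plants with a given DC gain equals the number of negative eigenvalues of an explicit matrix, and it can reach $n_1-1$. For RC buildings with $n_1\ge2$ in which each mass touches one room, the worst case is exactly $\max\{1,n_1-2\}$. This determines the worst case for general RC buildings to within one. Finally, a two-room example disproves the convergence theorem that Hatanaka et al. state without wall sensors.

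## I. Introduction

Heating, ventilation, and air-conditioning (HVAC) systems can balance comfort against energy use by running an optimization algorithm in feedback with the building. Room temperatures are readily available to such an algorithm. Much of the heat, however, is stored in walls, floors and furniture, whose temperatures are rarely measured and whose capacitances are poorly known. This paper studies how much of that hidden state has to be measured.

Zhang et al. [2] recover the unknown heat gains from the temperatures of the modeled zones and their derivatives. Hatanaka, Zhang, Shi, Zhu and Li [1] propose to use room temperatures alone. They connect a primal-dual algorithm to a proportional-integral controller and state convergence under a matrix inequality. Neither their controller nor their inequality involves the wall capacitances. Their theorem would therefore give one controller, with no wall sensors, that works for walls of every mass.

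Later work on feedback optimization obtains stability in three main ways. One can make the controller slower than the plant [3], which requires a bound on the plant's time constants. One can use a dynamic model for analysis, synthesis or estimation [4]–[6]. Closest to our question, Bianchi and Dörfler [7], [8] give sufficient conditions under which a gradient controller converges at every relative timescale. Their conditions restrict the cost, and enforcing them by regularization moves the optimum. We know of no earlier lower bound on the measurements needed when the cost is prescribed and the time constants are unknown.

In this paper, we prove such bounds and give controllers that meet them. The lower bounds cover smooth time-invariant controllers of any finite order whose optimal equilibrium is nondegenerate. Let $M$ be the DC gain and $H$ the Hessian of a quadratic energy cost. Over symmetric plants with DC gain $M$, the worst-case number of wall sensors is the number of negative eigenvalues of
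$$2M^{-1}+H^{-1}M+MH^{-1}.$$
Even among resistor-capacitor (RC) networks, almost one extra sensor per room can be necessary. If the sensors must be ordinary thermometers that serve every cost, each wall may need its own. All our extremal plants satisfy the hypotheses of [1].

The paper is organized as follows. Section II defines the problem, and Section III designs the controllers. Section IV derives a necessary condition from slow wall modes and constructs plants that violate it. Section V combines these results and treats bounded capacitances. Section VI gives numerical examples.

## II. Problem Settings

### A. Preliminary

For a real square matrix $X$, let $\nu(X)$ be the number of negative eigenvalues of $X+X^\top$. This is the largest dimension of a subspace on which $m^\top Xm<0$ for all $m\neq0$. For $M\succ0$, let $\mu(M)$ be the largest multiplicity of an eigenvalue, and write $\|v\|_M^2=v^\top Mv$.

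A *Stieltjes matrix* is a positive definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative.

### B. System Description

Let $x_1\in\mathbb R^{n_1}$ describe the rooms and $x_2\in\mathbb R^{n_2}$ the unactuated nodes, which we call walls. The plant is
$$\dot x_1=-A_1x_1-A_2^\top x_2+u+w,\qquad C\dot x_2=-A_2x_1-A_3x_2,\qquad A=\begin{bmatrix}A_1&A_2^\top\\A_2&A_3\end{bmatrix}\succ0. \tag{1}$$
The matrix $A$ is known. The heat gain $w$ and the positive diagonal capacitance matrix $C$ are unknown. We omit the ambient temperature, since a known constant value is removed by shifting $x_2$ and $w$.

The controller measures $x_1$ and
$$y=Ex_2,\qquad E\in\mathbb R^{p\times n_2}.$$
We call $p$ the number of *wall sensors*.

Define
$$S=A_1-A_2^\top A_3^{-1}A_2,\quad M=S^{-1},\quad \omega=x_2+A_3^{-1}A_2x_1,\quad \phi=A_2^\top\omega .$$
Then (1) becomes
$$\dot x_1=-Sx_1-\phi+u+w,\qquad C\dot x_2=-A_3\omega . \tag{2}$$
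Thus $M$ is the DC gain, and $\phi$ is the transient heat flow into the walls.

We distinguish three classes.

- Any system (1) is a *symmetric plant*. This is the class analyzed in the proofs of [1].
- It is an *RC building* if $A$ is a Stieltjes matrix.
- An RC building is *local* if $A_3$ is diagonal and each row of $A_2$ has one nonzero entry. Each mass then touches one room, and the rooms are joined by resistors.

Every Stieltjes matrix $A$ comes from a physical network. Indeed, $c=A^{-1}\mathbf 1$ is positive, and $\operatorname{diag}(c)A\operatorname{diag}(c)$ is a weighted Laplacian plus a positive diagonal matrix. It is the conductance matrix of a network with reference capacitances $c_i^2$.

Replacing $x_2$ by $C^{1/2}x_2$ puts (1) in the form used in [1] without changing $A_1$ or $M$. The hypothesis on the plant in [1, Assumption 2] is
$$MA_1+A_1M\succ0, \tag{3}$$
and it does not depend on $C$. Our upper bounds do not need (3), and our lower bounds hold in spite of it.

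### C. Optimization Problem

For a constant heat gain $w\equiv d$, the target is the solution $(x_1^*,z^*)$ of
$$\min_{x_1,z}\ \tfrac12\|x_1-h\|^2+f(z)\quad\text{subject to}\quad x_1=M(z+d),\quad g(z)\le0 . \tag{4}$$
The factor $\frac12$ matches the optimality conditions and the algorithm of [1].

**Assumption 1.** The function $f$ and the components of $g$ are convex with locally Lipschitz gradients, and $g(z)<0$ for some $z$.

The solution is then unique, and there is $\lambda^*\ge0$ with
$$M(x_1^*-h)+\nabla f(z^*)+\nabla g(z^*)\lambda^*=0,\qquad \lambda^{*\top}g(z^*)=0. \tag{5}$$

The lower bounds use only *quadratic problems*: $h=0$, $f(z)=\frac12z^\top Hz$ with $H\succ0$, and no constraints (formally, $g\equiv-1$). For these,
$$x_1^*=K^{-1}d,\qquad z^*=-H^{-1}Mx_1^*,\qquad K:=S+H^{-1}M. \tag{6}$$
The matrix $K=(S^2+H^{-1})M$ is a product of two positive definite matrices, so its eigenvalues are positive. Its symmetric part can nevertheless be indefinite.

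**Definition 1.** Fix $A$ and $H$, and consider a finite-dimensional controller
$$\dot\eta=a(\eta,x_1,y),\qquad u=b(\eta,x_1,y).$$
It is *exact* if, for some $d^0$, the closed loop has an equilibrium with two properties.

1. The maps $a,b$ are $C^1$ near it, and the closed-loop Jacobian there is nonsingular.
2. The nearby equilibria given by the implicit function theorem satisfy $x_1=K^{-1}d$ for all $d$ near $d^0$.

It is *mass-independent* if, in addition, that equilibrium is Lyapunov stable for every $C$. We write $p^*(A,H)$ for the least $p$ for which some $E$ and some mass-independent controller exist.

Exactness does not depend on $C$. The Jacobian is nonsingular, for example, if the equilibrium is locally exponentially stable for a single $C$. Both $E$ and the controller may depend on $A$ and $H$ in any way. Our objective is to determine how large $p^*$ can be.

## III. Controller Design with Wall Sensors

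### A. Convex Problems

The optimization dynamics pairs its signals through $M$, whereas the walls are passive in the unweighted inner product. We use sensors to cancel the difference.

Call a symmetric matrix $\Sigma$ a *multiplier* if there is a diagonal $\Psi\succeq0$ with
$$\Psi A_3=A_3\Psi,\qquad \Psi A_2=A_2\Sigma .$$
Let tildes denote deviations from an equilibrium, and put $V_{\rm w}=\frac12\tilde x_2^\top\Psi C\tilde x_2$. Since $\tilde x_2=\omega-A_3^{-1}A_2\tilde x_1$, equation (2) gives, for every $C$,
$$\dot V_{\rm w}=\tilde x_1^\top\Sigma\phi-\omega^\top\Psi A_3\omega\le\tilde x_1^\top\Sigma\phi . \tag{7}$$

**Lemma 1.** Every symmetric plant has a multiplier with $\operatorname{rank}(M-\Sigma)=n_1-\mu(M)$. Every local RC building with $n_1\ge3$ has one with $\operatorname{rank}(M-\Sigma)\le n_1-2$.

*Proof.* For the first claim, take $\Sigma=\sigma I$ and $\Psi=\sigma I$, where $\sigma$ is an eigenvalue of $M$ of largest multiplicity.

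In a local building, every diagonal $\Sigma\succeq0$ is a multiplier: give each wall the weight of its room. Choose an index set $J$ and a vector $\beta\in\mathbb R^J$ as follows. If $S_{ij}=0$ for some $i\ne j$, take $J=\{i,j\}$ and $\beta=0$. Otherwise the off-diagonal entries of the Stieltjes matrix $S$ are all negative. In that case take $J=\{1,2,3\}$ and $\beta_1=(-S_{12}S_{13}/S_{23})^{1/2}$, with $\beta_2,\beta_3$ defined cyclically.

In both cases $S_{JJ}+\beta\beta^\top$ is positive diagonal. Let $\Sigma$ equal its inverse on $J$ and zero elsewhere. The vectors $v$ supported on $J$ with $\beta^\top v_J=0$ form a two-dimensional space, and they satisfy $(M-\Sigma)Sv=v-\Sigma Sv=0$. ∎

With $e=r-x_1$, consider the controller
$$
\begin{aligned}
\dot z&=-\alpha\{M(r-h)+\nabla f(z)+\nabla g(z)\lambda\},\qquad \dot\lambda=[g(z)]^+_\lambda,\qquad \dot\xi=k_{\rm I}e,\\
z&=\kappa r+(k_{\rm P}+\kappa)e+\xi,\\
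u&=k_{\rm P}e+\xi+\kappa r+S(M-\Sigma)\phi .
\end{aligned}\tag{8}
$$
The second line determines $r$. The projection $[g]^+_\lambda$ replaces $g_l$ by zero when $\lambda_l=0$ and $g_l<0$. Solutions are understood in the Carathéodory sense, as in [9].

Without the last term of $u$, this is the interconnection of [1]. There it is written using the estimate $\hat d=(S-\kappa I)r-(k_{\rm P}+\kappa)e-\xi$ and the relation $r=M(z+\hat d)$. Eliminating $\hat d$ gives the second line of (8). The added term needs at most $\operatorname{rank}(M-\Sigma)$ wall sensors, and these do not depend on the cost.

At any equilibrium, $e=0$, $\phi=0$ and $u=z$. On a quadratic problem we drop $\lambda$. The closed loop is then linear, and its unique equilibrium satisfies (6). Hence (8) is exact, with or without the added term.

Let deviations be taken from the optimal equilibrium, where $r^*=x_1^*$ and $\xi^*=z^*-\kappa x_1^*$. Define
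$$V=\frac1{2\alpha}\|\tilde z\|^2+\frac12\|\tilde\lambda\|^2+\frac12\|\tilde x_1\|_M^2+\frac1{2k_{\rm I}}\|\tilde\xi\|_M^2+V_{\rm w}.$$
Apart from the wall term, this is the storage function of [1].

**Lemma 2.** Suppose that Assumption 1 holds, $\Sigma$ is a multiplier, $\lambda(0)\ge0$, $\alpha,k_{\rm P},k_{\rm I}>0$ and $0<\kappa\le1/\|M\|$. Then, for every $C$ and $w=d+\tilde w$,
$$\dot V\le-\tfrac12\|\tilde x_1\|^2-k_{\rm P}\|e\|_M^2+\tilde x_1^\top M\tilde w\quad\text{almost everywhere.} \tag{9}$$

*Proof.* See Appendix I. ∎

**Theorem 1.** Under the hypotheses of Lemma 2, the following hold for every $C$.

1. If $w\equiv d$, the optimal equilibrium is Lyapunov stable, and $x_1\to x_1^*$ along every solution.
2. The $\mathcal L_2$ gain from $\tilde w$ to $\tilde x_1$ is at most $2\|M\|$.
3. On a quadratic problem the closed loop is Hurwitz. In particular, $p^*(A,H)\le\operatorname{rank}(M-\Sigma)$.

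*Proof.* Let $\tilde w=0$. Then $V$ is nonincreasing, and it bounds all states except possibly $x_2$. The deviation $\tilde x_2$ is the state of a stable linear system driven by $\tilde x_1$. This proves boundedness and Lyapunov stability. By (9), $\tilde x_1$ and $e$ lie in $\mathcal L_2$. Their derivatives are bounded, so both tend to zero by Barbalat's lemma.

The second claim follows by integrating (9) and applying the Cauchy–Schwarz inequality.

On a quadratic problem, $\dot{\tilde z}=-\alpha(H\tilde z+M\tilde r)$ and $\tilde r\to0$. Thus $\tilde z$, $\tilde\xi$ and $\tilde x_2$ also tend to zero, which proves the third claim. ∎

### B. Quadratic Problems

Fewer sensors may suffice if they are chosen for a particular cost. We use a standard disturbance observer to estimate some coordinates of the optimum, and add damping in those coordinates.

**Lemma 3.** Every symmetric plant satisfies $p^*(A,H)\le\nu(K)$.

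*Proof.* Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of $K+K^\top$ with negative eigenvalues. Choose $c$ so large that $K+K^\top+2c\Pi\succeq\Pi$. Consider
$$\delta=\eta+\Pi K^{-1}x_1,\qquad \dot\eta=-\delta+\Pi K^{-1}(Sx_1+\phi-u),\qquad u=-H^{-1}Mx_1-c(\Pi x_1-\delta).$$
Computing $\Pi K^{-1}\phi$ takes at most $\nu(K)$ wall sensors. By (2),
$$\dot\delta=-\delta+\Pi K^{-1}w,\qquad \dot x_1=-(K+c\Pi)x_1-\phi+c\delta+w .$$
For $w\equiv d$ there is an equilibrium with $x_1=K^{-1}d$.

It remains to show that the closed loop is Hurwitz. Since $\delta$ is decoupled and stable, we may set $w=\delta=0$. Using (7) with $\Psi=I$ and $\Sigma=I$, the function $U=\frac12\|x_1\|^2+\frac12x_2^\top Cx_2$ satisfies
$$\dot U\le-\tfrac12\|\Pi x_1\|^2-\omega^\top A_3\omega .$$
A trajectory with $U$ constant has $\Pi x_1=0$ and $\omega=0$, so $\dot x_1=-Kx_1$. It therefore tends to zero, and hence is zero. LaSalle's principle completes the proof. ∎

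## IV. Slow Wall Dynamics

For $S\succ0$ and $W\in\mathbb R^{n_2\times n_1}$, define
$$A(S,W)=\begin{bmatrix}S+W^\top W&-W^\top\\-W&I\end{bmatrix}\succ0 .$$
This plant has DC gain $M=S^{-1}$. If $W^\top W=NI$ for a scalar $N$, then $MA_1+A_1M=2I+2NM$, so (3) holds. For signals proportional to $e^{st}$ with $s>0$,
$$x_2=(I-\Theta)Wx_1,\qquad \phi=W^\top\Theta Wx_1,\qquad \Theta=sC(I+sC)^{-1}. \tag{10}$$

### A. Determinant Condition

On the timescale of very heavy walls, a controller acts through its static gain. Exactness fixes the gain on the room temperatures. What remains free is a term of rank at most $p$.

**Lemma 4.** Suppose that $A(S,W)$ has a mass-independent controller with sensor matrix $E$. Then there is $L\in\mathbb R^{n_1\times p}$ such that
$$\det\{K+(W^\top+LE)\Theta W\}>0\quad\text{for all diagonal }\Theta\text{ with }0\prec\Theta\prec I. \tag{11}$$
By continuity, the determinant is nonnegative for diagonal $\Theta$ with $0\preceq\Theta\preceq I$.

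*Proof.* See Appendix II. ∎

The argument is in the tradition of steady-state determinant tests for integral control [10] and of multiparameter singular perturbations [11].

### B. Plant Design

We first construct walls that exploit every direction in which $K$ is negative.

**Lemma 5.** For all $S\succ0$ and $H\succ0$, there is $W$, with $W^\top W$ a multiple of $I$, such that $p^*(A(S,W),H)\ge\nu(K)$.

*Proof.* If $\nu(K)=0$, take $W=I$. Otherwise let $\mathcal N$ be a subspace of dimension $\nu(K)$ on which $m^\top Km<0$ for $m\ne0$. For a unit vector $m\in\mathcal N$, put
$$\rho=-K^\top m,\qquad Z(m)=\frac{\rho\rho^\top}{\rho^\top m}+I-mm^\top .$$
Since $\rho^\top m>0$, we have $Z(m)\succ0$. Moreover, $m^\top\{K+Z(m)\}=0$.

The matrices $Z(m)$ form a compact set, so there is $\varepsilon>0$ with $Z(m)-\varepsilon I\succ0$ for all $m$. In the space of symmetric matrices, each $Z(m)-\varepsilon I$ lies in the interior of a simplex with positive definite vertices. Finitely many of these simplices cover the set. Choose an orthonormal eigenbasis of each vertex, and list all the vectors, with repetition, as $v_1,\dots,v_{n_2}$.

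Then $\sum_kv_kv_k^\top=N_0I$ for an integer $N_0$. Each $Z(m)-\varepsilon I$ is a combination of the $v_kv_k^\top$ with nonnegative, uniformly bounded coefficients. Adding $\varepsilon/N_0$ to each coefficient gives
$$Z(m)=\sum_kc_k(m)v_kv_k^\top,\qquad 0<c_k(m)<\bar c,$$
with $\bar c$ independent of $m$. Let $W$ have rows $\sqrt{\bar c}\,v_k^\top$. Then every $Z(m)$ equals $W^\top\Theta W$ for some diagonal $\Theta$ with $0\prec\Theta\prec I$.

Suppose that a mass-independent controller has $p<\nu(K)$, and take $L$ from Lemma 4. Some unit vector $m\in\mathcal N$ satisfies $m^\top L=0$. For the corresponding $\Theta$,
$$m^\top\{K+(W^\top+LE)\Theta W\}=m^\top\{K+Z(m)\}=0,$$
which contradicts (11). ∎

These plants need not have the sign pattern of an RC building. For RC buildings we use one mass per room, so that $W^\top\Theta W$ is diagonal. We then need a diagonal perturbation that removes almost all the rank of $K$. Write
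$$q=\max\{1,n_1-2\}.$$

**Lemma 6.** For every $n_1\ge2$, there are a Stieltjes matrix $S$, a matrix $H\succ0$ and a positive diagonal matrix $\Delta$ with $\dim\ker(K+\Delta)\ge q$.

*Proof.* For $n_1=2$, take
$$S=\begin{bmatrix}3&-2\\-2&3\end{bmatrix},\qquad H=\frac1{10}\begin{bmatrix}2&6\\6&19\end{bmatrix},\qquad\text{so that}\qquad K=\begin{bmatrix}48&18\\-16&-3\end{bmatrix}. \tag{12}$$
Then $K+\operatorname{diag}(96,1)$ is singular.

For $n_1\ge3$, let $P$ and $Q$ be symmetric with unit diagonal. For $k=|i-j|\ge1$ and $\tau=10^k$, set
$$P_{ij}=-2\,\frac{(k-1)\tau+(k+1)\tau^{-1}}{\tau^2-\tau^{-2}},\qquad Q_{ij}=2\,\frac{(k+1)\tau+(k-1)\tau^{-1}}{\tau^2-\tau^{-2}} .$$
Both have absolute value at most $2(k+1)/(\tau-\tau^{-1})$. The off-diagonal absolute row sums are therefore at most
$$\frac4{0.99}\sum_{k\ge1}(k+1)10^{-k}=\frac{76}{80.19}<0.95 .$$
Hence the eigenvalues of $P$ and $Q$ lie in $(0.05,1.95)$, and $P$ is a Stieltjes matrix. Define
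$$\Delta=\operatorname{diag}(10^{4},10^{8},\dots,10^{4n_1}),\qquad S=\Delta^{-1/2}P\Delta^{-1/2},\qquad H=(Q-S^2)^{-1}.$$
Then $S$ is a Stieltjes matrix with $\|S\|<2\cdot10^{-4}$. It follows that $H\succ0$ and $K=QM$.

The entries were chosen so that
$$\tau^2P_{ij}+Q_{ij}=2(1-k)\tau,\qquad \tau^{-2}P_{ij}+Q_{ij}=2(1+k)\tau^{-1}.$$
Consequently, for all $i$ and $j$,
$$(\Delta S+Q)_{ij}=2(1-i+j)\,10^{i-j}.$$
This matrix has rank at most two, and so does $K+\Delta=(Q+\Delta S)M$. ∎

The use of widely separated scales to reach $n_1-2$ is related to a result of Charles et al. [12]. They construct symmetric nonnegative matrices with zero diagonal that have only two nonpositive eigenvalues.

## V. Number of Wall Sensors

Combining Sections III and IV gives the main result.

**Theorem 2.** Let $n_1\ge2$, with $n_2$ unrestricted.

1. For all $M\succ0$ and $H\succ0$, the maximum of $p^*(A,H)$ over symmetric plants with DC gain $M$ is $\nu(M^{-1}+H^{-1}M)$.
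2. For every $M\succ0$, the maximum of this number over $H\succ0$ is $n_1-\mu(M)$. It equals $n_1-1$ whenever $M$ has distinct eigenvalues.
3. The maximum of $p^*(A,H)$ over local RC buildings and all $H\succ0$ is $q=\max\{1,n_1-2\}$. Over all RC buildings, the maximum lies between $q$ and $n_1-1$.

In each case the lower bound is achieved by a plant satisfying (3).

*Proof.* The first claim follows from Lemmas 3 and 5.

For the second, Lemma 1 and Theorem 1 give the upper bound. Since $M$ is symmetric, there is a matrix $B_0$ with $\mu(M)$ columns such that $(M,B_0)$ is controllable. The solution of $MQ_0+Q_0M=B_0B_0^\top$ is then positive definite. For large $t$, we may take $H^{-1}=tQ_0-S^2-S\succ0$. This gives $K=tQ_0M-I$ and
$$K+K^\top=tB_0B_0^\top-2I,$$
which has at least $n_1-\mu(M)$ negative eigenvalues.

For the third, the upper bounds again follow from Lemma 1 and Theorem 1. Take $S,H,\Delta$ from Lemma 6, and set $N=4\|\Delta\|$ and $W=\sqrt N I$. Then $A(S,W)$ is a local RC building satisfying (3). For $\Theta=\Delta/N$, the matrix in (11) is
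$$K+\Delta+LE\Delta/\sqrt N .$$
Its rank is at most $n_1-q+p$, so Lemma 4 forces $p\ge q$. ∎

The link between eigenvalue multiplicity and the inertia of a Lyapunov expression, used in the second claim, is known [13]. Zare et al. [14] use such inertias to count the input channels needed to explain a covariance matrix.

Definition 1 allows arbitrarily heavy walls. When the capacitances are bounded, a missing sensor instead costs speed or disturbance rejection. For a linear controller, let $G_C$ be the closed-loop transfer function from $w$ to $x_1$, and define
$$\gamma=\Big\|\frac{G_I(s)-K^{-1}}{s}\Big\|_\infty,\qquad \Gamma=\sup_{I\preceq C\preceq\Lambda I}\|G_C\|_\infty .$$
Here $\gamma$ is the gain from $\dot w$ to the tracking error on the lightest building. The quantity $\Gamma$ is the worst value of the $\mathcal L_2$ gain considered in [1, Corollary 1].

**Corollary 1.** Take the building and cost from the proof of Theorem 2(3), and let $\Lambda\ge3$. Suppose that an exact linear controller with $p<q$ makes the closed loop Hurwitz for all diagonal $C$ with $I\preceq C\preceq\Lambda I$. Then
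$$\gamma\,\Gamma\ge\frac{\Lambda}{2\|K\|^2}.$$
With $p=q$, controller (8) keeps both $\gamma$ and $\Gamma$ bounded independently of $\Lambda$.

*Proof.* The last statement follows from Theorem 1. For the first, put $s=1/\Lambda$. If $\gamma s\|K\|>1/2$, the bound follows from $\Gamma\ge\|K^{-1}\|\ge1/\|K\|$. Otherwise
$$\|KG_I(s)-I\|\le\gamma s\|K\|\le1/2,$$
so $G_I(s)$ is invertible. Since $p<q$, there is a unit vector $v$ with $(K+\Delta)v=0$ and $E\Delta v=0$. The vector $d_0=G_I(s)^{-1}v$ satisfies
$$\|d_0\|\le2\|K\|,\qquad \|d_0-Kv\|\le2\gamma s\|K\|^2 .$$

For $C=I$, the matrix $\Theta$ in (10) is $\frac s{1+s}I\preceq I/4$. Choose a second $C$ for which $\Theta$ is larger by $\Delta/N$. This $\Theta$ is at most $I/2$, so $I\preceq C\preceq\Lambda I$.

On the first building, the input $w=d_0e^{st}$ has an exponential solution with $x_1=ve^{st}$. Impose the same $x_1$ on the second building. By (10), the amplitude of $x_2$ changes by $-\Delta v/\sqrt N$, which $E$ does not detect. The controller signals can therefore be kept the same. The amplitude of $\phi$ increases by $\Delta v=-Kv$, so we obtain a solution with $w=(d_0-Kv)e^{st}$. Thus $G_C(s)(d_0-Kv)=v$, and $1\le2\Gamma\gamma s\|K\|^2$. ∎

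So far a sensor could combine many temperatures. With ordinary thermometers, full state measurement can be necessary.

**Corollary 2.** For every $n_2\ge2$, there are a local RC building with two rooms and $n_2$ walls, satisfying (3), and two quadratic costs with the following property. If one matrix $E$ admits a mass-independent controller for each cost, then $E$ has no zero column. In particular, if each sensor reads one wall, all $n_2$ walls must be measured.

*Proof.* Take $S$ from (12). The costs are $H$ from (12) and its image under exchange of the rooms. Let $W$ have $n_2-1$ rows $(10,0)$ and one row $(0,10\sqrt{n_2-1})$. Then $W^\top W$ is a multiple of $I$.

Suppose that column $k$ of $E$ is zero. Let $\Theta_{kk}=1$, with all other entries zero. Use the first cost if wall $k$ touches room 1, and the second otherwise. The determinant in (11) is then $144-3N_k$, where $N_k\ge100$ is the squared norm of row $k$ of $W$. It is negative, contradicting Lemma 4. ∎

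We close this section with some remarks.

*Relation to [1].* The controller of [1] is exact, has $p=0$, and does not depend on $C$. By the proof of Lemma 4, on the buildings of Theorem 2(3) every choice of its gains is exponentially unstable for some $C$. Theorem 1 of [1] therefore fails as stated. The gap is in the proof of its Lemma 9, which infers solvability of a Riccati inequality from stabilizability and detectability. The quadratic and constant terms of that inequality are both positive semidefinite, as in $\mathcal H_\infty$ theory, so those properties do not suffice.

*Simple costs.* If $H$ commutes with $M$, then $\nu(K)=0$ and no wall sensor is needed. If $H$ differs from such a matrix $H_0\succ0$ by rank $k$, then $\nu(K)\le k$, because $m^\top Km>0$ for nonzero $m\in\ker(H^{-1}-H_0^{-1})$. For example, $\|z\|^2$ plus a quadratic penalty on the total air flow needs at most one sensor.

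*Size of the parameters.* The parameters in Lemma 6 have a range exponential in $n_1$. Placing copies of the $k$-room building side by side gives the lower bound $(1-2/k)n_1$, with parameters depending only on $k$. Copies of (12) give $n_1/2$.

*Scope.* The lower bounds do not cover controllers that are given $C$, time-varying controllers, or adaptive schemes whose equilibria are degenerate.

## VI. Numerical Examples

We first give an instance of divergence that can be checked by hand. Take (12) with $W=10I$ and $C=\operatorname{diag}(9000,1)$. Each room has conductance 1 to the outside, 2 to the other room and 100 to its own mass. The cost is
$$f(z)=\tfrac1{10}(z_1+3z_2)^2+\tfrac1{20}z_2^2 .$$
These values are chosen for easy verification and are not calibrated to a real building.

Apply the controller of [1], that is, (8) without its last term, with $\alpha=k_{\rm P}=k_{\rm I}=\kappa=1$. All hypotheses of [1, Theorem 1] hold, including its gain condition
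$$MA_1+A_1M-2\kappa M=2I+198M\succ0 .$$
Put $c=3+1/s$, $H_s=H+sI$ and $Y=sI+S+100\,\Theta$, with $\Theta$ from (10). For $d=0$, solutions proportional to $e^{st}$ are determined by
$$(Y-I)x_1=(c-1)e,\qquad (H_s+M)x_1+(cH_s+M)e=0 .$$
Eliminating $e$ gives $F(s)x_1=0$, where
$$F(s)=H_sY+M+(MY-H_s-2M)/c .$$
To three decimal places,
$$F(10^{-3})=\begin{bmatrix}18.147&1.857\\52.433&5.293\end{bmatrix},$$
so $\det F(10^{-3})<-1$. Since $F(s)/s^2\to I$ as $s\to\infty$, the determinant vanishes at some real $s>10^{-3}$. Along the corresponding solution, the room temperatures diverge exponentially.

One sensor repairs this example. With $\Sigma=I$, the added term in (8) is
$$S(M-I)\phi=2(\phi_2-\phi_1)\begin{bmatrix}1\\-1\end{bmatrix}.$$
Besides $x_1$, it requires only the temperature difference between the two masses. Theorem 1 then gives convergence for every $C$.

Our second example shows that a separable cost can also require a sensor. Take four rooms with
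$$S=\begin{bmatrix}I&-B\\-B&40I\end{bmatrix},\quad B=\begin{bmatrix}4&2\\2&4\end{bmatrix},\quad W_0=\begin{bmatrix}I&4I\end{bmatrix},\quad H^{-1}=\operatorname{diag}(1,1,10^4,10^4).$$
Let $W$ consist of $W_0$ stacked on $\sqrt N I_4$. Then $A(S,W)$ is an RC building, and (3) holds for large $N$.

The matrix $(K+W_0^\top W_0)S=(S+W_0^\top W_0)S+H^{-1}$ commutes with the exchange $1\leftrightarrow2$, $3\leftrightarrow4$. Its even and odd blocks are
$$\begin{bmatrix}15&-92\\-338&12252\end{bmatrix},\qquad\begin{bmatrix}-1&76\\-110&12236\end{bmatrix},$$
with determinants $152684$ and $-3876$. Hence $\det(K+W_0^\top W_0)<0$. Lemma 4 with $\Theta=\operatorname{diag}(I_2,0)$ now excludes $p=0$.

## VII. Conclusion

We studied the wall sensing needed by smooth, time-invariant, nondegenerate controllers that must reach the optimal steady state for all wall capacitances. For symmetric plants and quadratic costs, the worst-case count is an index of inertia and can reach $n_1-1$. For local RC buildings with at least three rooms, it is $n_1-2$. Adding one term to the architecture of [1] attains both counts, $n_1-1$ and $n_1-2$, and also handles convex costs and constraints. For general RC buildings with $n_1\ge3$, we have not determined whether the worst case is $n_1-2$ or $n_1-1$.

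## Appendix I. Proof of Lemma 2

The estimate for the optimization dynamics is standard [1], [9]. Since $\lambda,\lambda^*\ge0$, the projection, convexity of $g$ and complementary slackness give
$$\tilde\lambda^\top\dot\lambda\le\tilde\lambda^\top g(z)\le\tilde z^\top\{\nabla g(z)\lambda-\nabla g(z^*)\lambda^*\}.$$
Together with (5) and monotonicity of $\nabla f$, this yields
$$\frac d{dt}\Big(\frac1{2\alpha}\|\tilde z\|^2+\frac12\|\tilde\lambda\|^2\Big)\le-\tilde z^\top M\tilde r . \tag{13}$$

Put $\zeta=(k_{\rm P}+\kappa)e+\xi=z-\kappa r$. Substituting (8) into (2) gives
$$M\dot x_1=-(I-\kappa M)\tilde x_1-\Sigma\phi+M\tilde\zeta+M\tilde w .$$
By (7),
$$\frac d{dt}\Big(\frac12\|\tilde x_1\|_M^2+V_{\rm w}\Big)\le-\|\tilde x_1\|^2+\kappa\|\tilde x_1\|_M^2+\tilde x_1^\top M(\tilde\zeta+\tilde w). \tag{14}$$
The integrator satisfies
$$\frac d{dt}\,\frac1{2k_{\rm I}}\|\tilde\xi\|_M^2=e^\top M\tilde\zeta-(k_{\rm P}+\kappa)\|e\|_M^2 . \tag{15}$$
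Add (13)–(15), and use $\tilde x_1+e=\tilde r$ and $\tilde\zeta=\tilde z-\kappa\tilde r$. The result is
$$\dot V\le-\|\tilde x_1\|^2+\kappa\big(\|\tilde x_1\|_M^2-\|\tilde r\|_M^2-\|e\|_M^2\big)-k_{\rm P}\|e\|_M^2+\tilde x_1^\top M\tilde w .$$
Finally, $\|\tilde r\|_M^2+\|e\|_M^2\ge\frac12\|\tilde x_1\|_M^2$ and $\kappa M\preceq I$, which proves (9). ∎

## Appendix II. Proof of Lemma 4

Along the branch of equilibria in Definition 1, we have $\omega=0$, $d=Kx_1$ and $u=Sx_1-d=-H^{-1}Mx_1$. We may therefore parametrize the branch by $x_1$. Let $\Xi$ be the derivative of $\eta$ with respect to $x_1$ along the branch at $d^0$.

From now on all variables are deviations from that equilibrium. Put $\bar\eta=\eta-\Xi x_1$, and recall that $y=EWx_1+E\omega$. Let $A_c,B_c$ be the derivatives of $a$ with respect to $\eta,y$, and let $F_c,D_c$ be those of $b$. Differentiating the identities $a=0$ and $b=-H^{-1}Mx_1$ along the branch shows that the linearized closed loop is
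$$
\begin{aligned}
\dot x_1&=-Kx_1+F_c\bar\eta+(W^\top+D_cE)\omega,\\
\dot\eta&=A_c\bar\eta+B_cE\omega,\\
C\dot x_2&=-\omega .
\end{aligned}\tag{16}
$$
Write the right-hand side as $\mathcal Jv$, where $v=(x_1,\eta,x_2)$. The matrix $\mathcal J$ is independent of $C$ and is nonsingular by exactness. The right-hand side is block triangular in the coordinates $(x_1,\bar\eta,\omega)$, so $A_c$ is nonsingular. Define
$$L=D_c-F_cA_c^{-1}B_c,$$
with $L=D_c$ for a static controller.

Suppose that $\{K+(W^\top+LE)\Theta W\}x_1=0$ for some $x_1\ne0$ and some diagonal $\Theta$ with $0\prec\Theta\prec I$. Set
$$\omega=-\Theta Wx_1,\qquad \bar\eta=-A_c^{-1}B_cE\omega,\qquad C_0=\Theta(I-\Theta)^{-1}.$$
Then $x_2=(I-\Theta)Wx_1$. The first two right-hand sides in (16) vanish, and the third equals $C_0x_2$. Hence the polynomials
$$\chi_\varepsilon(\sigma)=\det\{\sigma\operatorname{diag}(\varepsilon I,\varepsilon I,C_0)-\mathcal J\}$$
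satisfy $\chi_0(1)=0$ and $\chi_0(0)\ne0$.

As $\varepsilon\to0$, the polynomial $\chi_\varepsilon$ converges locally uniformly to the nonzero polynomial $\chi_0$. By Rouché's theorem, for small $\varepsilon>0$ it has a root $\sigma_\varepsilon$ near 1. Then $\varepsilon\sigma_\varepsilon$ is an eigenvalue of the closed-loop Jacobian for $C=C_0/\varepsilon$, and its real part is positive. This contradicts Lyapunov stability.

The determinant in (11) therefore has no zero on the connected set of diagonal $\Theta$ with $0\prec\Theta\prec I$. It tends to $\det K>0$ as $\Theta\to0$, so it is positive on that set. ∎
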